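# A Short Path from Random Search to Bandit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Feng and Wang analyzed random search through the scattering dimension and built from it a Lipschitz bandit algorithm, BLiN-MOS. They proved that under bounded noise with density bounded below, its regret is $\widetilde{\mathcal O}(T^{d_z/(d_z+1)})$, where $d_z$ is the zooming dimension, and that $\mathcal O(\log\log T)$ rounds of communication suffice. We give a shorter, self-contained proof for the same algorithm under the same assumptions. A single event, defined without reference to the run of the algorithm, yields one regret inequality for all edge-length sequences. Both regret theorems follow by substitution. The argument also shows that the bandit rate needs no scattering assumption, and that another edge-length sequence removes a factor $\log\log T$ from the batched bound.

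## 1 Introduction

Random search maximizes a function $f$ by evaluating it at independent random points and reporting the largest value seen. Han, Feng and Wang [1] express its convergence rate through the *scattering dimension* $d_s$ of $f$. After $T$ trials, the rate is $T^{-1/d_s}$ without noise and $T^{-1/(d_s+1)}$ with bounded noise. Their algorithm BLiN-MOS runs random search in each of a family of cubes, discards the poor cubes, and subdivides the others. The main theorem about it [1, Theorem 4] states that, with probability exceeding $1-2/T$, its regret satisfies
$$R(T)\le c\,T^{\frac{d_z}{d_z+1}}(\log T)^{\frac1{d_z+1}} .$$
A companion result [1, Theorem 5] attains this rate, up to a factor $\log\log T$, in $\mathcal O(\log\log T)$ batches.

The original proof uses a convolution estimate, a calculus proposition and three lemmas. The first lemma multiplies conditional probabilities to show that the optimal arm survives. The second conditions on that survival to control the largest observations. The third compares these observations with function values. The companion theorem then needs its own, longer calculation, in which odd and even batches are treated differently.

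We work with the *shortfall* of an observation, which is its distance below the largest possible observation. A small shortfall proves with certainty that the sampled arm is good. So the run is good as soon as each cube in one fixed chain around the optimal arm produces a small shortfall. This event can be specified before the algorithm starts.

Our contributions are as follows.

1. We prove the main theorem with one integral, one union bound and one count. There is no conditioning on the run and no optimization over the number of batches. The calculus proposition is replaced by $1-x\le e^{-x}$.
2. We obtain the companion theorem from the same count in a few lines. The distinction between odd and even batches disappears, and so does a restriction on the free constant in that theorem.
3. We show that the bandit rate holds without a scattering assumption, and that $\mathcal O(\log\log T)$ batches suffice without any extra factor in the regret.

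We also prove the random search rates, so that all five theorems of [1] are covered. In the noise-free case the original argument is already a few lines long, and we claim no simplification there. No result of [1] is used as an input.

## 2 Related Works

The use of random search for hyperparameter tuning was popularized by Bergstra and Bengio [2]. Its analysis through the probability of hitting a near-optimal set is classical; see, for example, Dorea [3]. Noisy versions based on averaging are studied in [4, 5]. When the noise has enough mass near an endpoint of its support, extreme observations are more informative than averages, as is well known in nonparametric regression [6, 7]. Our Lemma 1 is the convolution estimate of [1], stated at an arbitrary scale and derived more directly.

The zooming dimension and its relatives come from Kleinberg, Slivkins and Upfal [8] and Bubeck et al. [9]. Improved regret from a jump in the noise density already appears in [8, Corollary 4.6], for symmetric unimodal noise and a different algorithm.

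The works closest to ours are [1] and the BLiN paper of Feng, Huang and Wang [10]. We keep their outline: the optimum survives, the survivors are nearly optimal, and the zooming dimension bounds their number. The count of subcubes through their parents, and edge lengths that equalize the cost of the batches, come from [10]. Feng [11] recently analyzed a variant of BLiN that does not know $d_z$. Like us, he charges leftover pulls to a batch that was not played. Both [10] and [11] use sample means, require concentration in every active cube, and obtain the exponent $\frac{d_z+1}{d_z+2}$.

Drawing all observations in advance is a standard device [12, Section 4.6]. Slowing a batch schedule to remove a factor $\log\log T$, as we do in Proposition 1, was done for kernelized bandits by Ma, Chen and Scarlett [13].

**Paper Organization.** Section 3 treats random search and introduces the shortfall. Section 4 describes BLiN-MOS and derives the regret theorems. Appendix A proves the two lemmas and the random search rates. Appendix B discusses the boundary case $d_z=0$.

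## 3 Understanding Random Search via the Shortfall

Let $\mathcal X$ be a compact metric space of diameter $\Theta$ with a Borel probability measure $\nu$. Let $f:\mathcal X\to\mathbb R$ be $L$-Lipschitz with maximum $f^*=f(x^*)$. The *gap* of $x$ is $\Delta(x)=f^*-f(x)$. For a closed ball $B\ni x^*$ of positive measure, let $X_B$ have law $\nu(\,\cdot\mid B)$.

**Definition 1** ([1]). The *scattering dimension* $d_s$ is the infimum of the $\tilde d\ge0$ for which some $\kappa\in(0,1]$ satisfies
$$\mathbb P\Big(\Delta(X_B)\le\alpha\max_B\Delta\Big)\ge\kappa\alpha^{\tilde d}$$
for all such $B$ and all $\alpha\in(0,1]$. The *scattering constant* $\kappa_s$ is the largest $\kappa$ that works for $\tilde d=d_s$.

As in [1], we assume that $\kappa_s>0$ exists. If $h>0$ is any upper bound for $\Delta$ on $B$, the definition gives
$$\mathbb P\big(\Delta(X_B)\le u\big)\ge\kappa_s(u/h)^{d_s}\qquad(0<u\le h).\tag{1}$$

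### 3.1 Noise-Free Environments

Random search draws $T$ independent points from $\nu$ and outputs the largest observed value $Y_T^{\max}$.

**Theorem 1** ([1, Theorems 1 and 2]). *Suppose that $d_s>0$ and there is no noise. For all $T\ge1$ and $\epsilon\in(0,1)$,*
$$\mathbb P\left(f^*-Y_T^{\max}\le L\Theta\Big(\frac{1-\epsilon^{1/T}}{\kappa_s}\Big)^{1/d_s}\right)\ge1-\epsilon .$$
*Moreover, $(T/\omega_T)^{1/d_s}(f^*-Y_T^{\max})\to0$ in probability whenever $\omega_T\to\infty$.*

### 3.2 Noisy Environments

**Assumption 1.** An observation at $x$ is $y=f(x)+W$. The noise $W$ is drawn independently each time from a fixed law on $[a,b]$, whose density is at least $\kappa_p>0$ on that interval.

Put
$$p=\frac{\kappa_s\kappa_p}{d_s+1}.$$
The *shortfall* of an observation $y$ at $x$ is
$$f^*+b-y=\Delta(x)+(b-W)\ \ge\ \Delta(x)\ \ge\ 0.\tag{2}$$

**Lemma 1.** *Let $B$ and $h$ be as in (1). Let $D$ be the smallest shortfall among $n$ observations at independent copies of $X_B$. Under Assumption 1,*
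$$\mathbb P(D>t)\le\big(1-pt\,(t/h)^{d_s}\big)^n\qquad\big(0<t\le\min\{h,b-a\}\big).$$

Taking $B=\mathcal X$ gives the following theorem.

**Theorem 2** ([1, Theorem 3]). *Under Assumption 1, $(T/\omega_T)^{1/(d_s+1)}(f^*+b-Y_T^{\max})\to0$ in probability whenever $\omega_T\to\infty$.*

The proofs for this section are in Appendix A. For the bandit problem we will take $t=h$ in Lemma 1, so that the bound becomes $(1-pt)^n$.

## 4 The BLiN-MOS Algorithm

### 4.1 Notations and Conventions

We use the setting of [1, Section 5]. The arm space is $([0,1]^d,\|\cdot\|_\infty)$ with Lebesgue measure, $f$ is $1$-Lipschitz, and Assumption 1 holds with $[a,b]=[-1,1]$. In particular $p\le\frac12$. The horizon is $T\ge2$, and the regret of the pulls $x_1,\dots,x_T$ is $R(T)=\sum_{t=1}^T\Delta(x_t)$. We write $\log$ for the logarithm to base $2$.

Let $S(r)=\{x:\Delta(x)\le r\}$, and let $N_r$ be the number of closed dyadic cubes of edge length $r$ contained in $S(6r)$. The *zooming dimension* $d_z\in[0,d]$ and the *zooming constant* $\kappa_z$ are the least exponent, and then the least constant, such that
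$$N_r\le\kappa_zr^{-d_z}\qquad(r=1,\tfrac12,\tfrac14,\dots).$$
The formulas in [1, Theorems 4 and 5] are defined only for $d_z>0$, and we assume this in Theorems 3 and 4 and Proposition 1. Appendix B treats $d_z=0$. Set
$$\rho=\Big(\frac{\log T}{T}\Big)^{\frac1{d_z+1}},\qquad s=\log\frac1\rho,\qquad\eta=1-\frac{d_z}{d+1}.$$
The target rate is then
$$\rho T=\rho^{-d_z}\log T=T^{\frac{d_z}{d_z+1}}(\log T)^{\frac1{d_z+1}}.\tag{3}$$

The algorithm takes a number of batches $M$ and edge lengths $1=r_0\ge r_1\ge\cdots\ge r_M$, all powers of $\frac12$. Its sample sizes are $n_m=\lceil\ln(T^{-2})/\ln(1-pr_m)\rceil$. By this choice and $1-x\le e^{-x}$,
$$(1-pr_m)^{n_m}\le T^{-2},\qquad n_m\le1+\frac{2\ln T}{pr_m}\le\frac{3\log T}{pr_m}.\tag{4}$$

> **Algorithm 1: BLiN-MOS** ([1, Algorithm 3], with $\epsilon=T^{-2}$).
>
> Start with $\mathcal A_0'=\{[0,1]^d\}$. For $m=1,\dots,M$:
>
> 1. Split the cubes of $\mathcal A_{m-1}'$ into dyadic cubes of edge length $r_m$. Call this family $\mathcal A_m$, and put $\ell_m=|\mathcal A_m|\,n_m$.
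> 2. If $2\sum_{k=2}^m\ell_k\ge T$, leave the loop.
> 3. In each $q\in\mathcal A_m$, pull $n_m$ independent uniform points. Let $Y_{m,q}$ be the largest observation.
> 4. Keep the survivors $\mathcal A_m'=\{q\in\mathcal A_m:\ Y_{m,q}\ge\max_{q'\in\mathcal A_m}Y_{m,q'}-r_m\}$.
>
> Spend any remaining pulls arbitrarily inside the latest surviving cubes.

Only the first $T$ pulls count toward the regret. In two places we read the pseudocode of [1] as its proofs do. The sample size uses $\kappa_p$, where the pseudocode prints the particular value $e^{-1/2}/\sqrt{2\pi}$, and the leftover pulls stay in the surviving cubes.

### 4.2 Analysis of BLiN-MOS

**Theorem 3** (Main theorem; [1, Theorem 4]). *Fix $A>0$. Let $r_m=2^{-m}$ and $M\ge\frac1{d_z+1}\log\frac{AT}{\log T}$. With probability at least $1-1/T$,*
$$R(T)\le c\,T^{\frac{d_z}{d_z+1}}(\log T)^{\frac1{d_z+1}},$$
*where $c$ does not depend on $T$ or $M$.*

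The statement in [1] is the case $A=\frac{p(2^{d_z}-1)}{\kappa_zd_z2^{d_z+1}}$, with the weaker probability bound $1-2/T$. We derive the theorem from the following lemma, which is proved in Appendix A.

**Lemma 2.** *For any edge lengths, with probability at least $1-1/T$, every integer $0\le K\le M$ satisfies*
$$R(T)\le3r_KT+\frac{27\kappa_z\log T}{p}\sum_{m=1}^K\Big(\frac{r_{m-1}^{\eta}}{r_m}\Big)^{d+1}.\tag{5}$$

*Proof of Theorem 3.* Take $K=\min\{M,\lceil s\rceil\}$. Then $r_K\le\max\{1,A^{-1/(d_z+1)}\}\,\rho$. Since $K-1\le s$, the sum in (5) is
$$2^{d+1}\sum_{m=1}^K2^{(m-1)d_z}\le\frac{2^{d+1}\rho^{-d_z}}{1-2^{-d_z}}.$$
By (3), both terms of (5) are at most a constant times $\rho T$. ∎

**Remark 1** (The scattering assumption can be dropped). Let $f$ be any $1$-Lipschitz function, and let $q\ni x^*$ be a cube of edge length $r$. For $\alpha\in(0,1]$, the cube $x^*+\alpha(q-x^*)$ lies in $q\cap S(\alpha r)$ and fills a fraction $\alpha^d$ of $q$. So (1) holds for $B=q$ and $h=r$, with $(d,1)$ in place of $(d_s,\kappa_s)$. The proof of Lemma 2 uses no other case of (1). Hence the bounds of this section also hold if the algorithm is run with $p=\kappa_p/(d+1)$, without any assumption on, or knowledge of, $d_s$ and $\kappa_s$.

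### 4.3 BLiN-MOS with Few Rounds of Communication

The next theorem uses the edge lengths of [1, Definition 4], written in closed form. With $\sigma_n=s(1-\eta^n)$, they are
$$r_{2n-1}=\min\{r_{2n-2},\,2^{-\lfloor\sigma_n\rfloor}\},\qquad r_{2n}=2^{-\lceil\sigma_n\rceil}.\tag{6}$$

**Theorem 4** ([1, Theorem 5]). *Fix $\widetilde C>0$, and put*
$$\widehat M=\frac{\log\log\frac T{\log T}-\log(d_z+1)-\log\widetilde C}{\log\frac{d+1}{d+1-d_z}},\qquad N=\max\{0,\lceil\widehat M\rceil\}.$$
*Use the edge lengths (6) and any $M\ge2N$. With probability at least $1-1/T$,*
$$R(T)\le\big(cN+3\cdot2^{\widetilde C}\big)\,T^{\frac{d_z}{d_z+1}}(\log T)^{\frac1{d_z+1}},\qquad c=27\cdot2^{d+2}\kappa_z/p.$$
*In particular, $2N=\mathcal O(\log\log T)$ rounds of communication suffice.*

The prefactor in [1] is $c(\widehat M+1)+6\cdot2^{\widetilde C}$, under the restriction $\widetilde C\ge(d+1-d_z)/d_z$. We have $N\le\widehat M+1$ whenever the latter quantity is nonnegative.

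*Proof of Theorem 4.* The sequence (6) is nonincreasing, and $\sigma_n-\eta\sigma_{n-1}=(1-\eta)s$. So for both $m=2n-1$ and $m=2n$,
$$\frac{r_{m-1}^\eta}{r_m}\le\frac{r_{2n-2}^\eta}{r_{2n}}\le2^{1+\sigma_n-\eta\sigma_{n-1}}=2\rho^{-d_z/(d+1)}.$$
Thus every summand in (5) is at most $2^{d+1}\rho^{-d_z}$. Also $s\eta^N\le s\eta^{\widehat M}=\widetilde C$, so $r_{2N}\le2^{-\sigma_N}\le2^{\widetilde C}\rho$. Take $K=2N$ in (5) and use (3). ∎

The factor $N$ appears because every summand receives the same bound. If the edge lengths shrink a little more slowly, the sum is dominated by a geometric series.

**Proposition 1.** *Let $\theta=(1+\eta)/2$, $g_0=\lceil s\rceil$, $g_m=\lfloor\theta g_{m-1}\rfloor$ and $r_m=2^{g_m-g_0}$. Let $M$ be the first index with $g_M=0$. Then $M=\mathcal O(\log\log T)$, and the conclusion of Theorem 3 holds.*

*Proof.* The bound on $M$ follows from $g_m\le\theta^mg_0$. Since $g_m\ge\theta g_{m-1}-1$,
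$$\log\frac{r_{m-1}^\eta}{r_m}=(1-\eta)g_0+\eta g_{m-1}-g_m\le1+(1-\eta)\Big(g_0-\frac{g_{m-1}}2\Big).$$
The numbers $g_0,\dots,g_{M-1}$ are distinct positive integers. So the sum in (5), with $K=M$, is at most
$$2^{d+1}2^{d_zg_0}\sum_{j\ge1}2^{-jd_z/2}=\mathcal O(\rho^{-d_z}).$$
Finally $r_M=2^{-g_0}\le\rho$, and (3) applies. ∎

## 5 Conclusion

The regret theorems for BLiN-MOS need only one probabilistic fact: random search produces a small shortfall in each cube of a fixed chain around the optimal arm. A deterministic count then gives inequality (5) for every edge-length sequence, and each particular sequence is handled by evaluating a sum.

## A Omitted Proofs

*Proof of Lemma 1.* The variable $b-W$ is independent of $X_B$ and has density at least $\kappa_p$ on $[0,t]$. By (2) and (1), one observation has shortfall at most $t$ with probability at least
$$\kappa_p\int_0^t\mathbb P\big(\Delta(X_B)\le t-z\big)\,dz\ \ge\ \kappa_p\kappa_s\int_0^t(u/h)^{d_s}\,du=pt\,(t/h)^{d_s}.$$
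The claim follows because the $n$ observations are independent. ∎

*Proof of Lemma 2.* **The event.** Before the run, draw $n_m$ independent observations at uniform points of each dyadic cube $q$ of edge length $r_m$, for every $m\le M$. Let the algorithm read those it asks for. This does not change the law of the run. Write $D_{m,q}=f^*+1-Y_{m,q}$ for the smallest shortfall among the observations drawn for $(m,q)$.

Fix nested dyadic cubes $q_m^*\ni x^*$ of edge length $r_m$. By Lemma 1 with $t=h=r_m$, by (4), and by a union bound, the event
$$\mathcal E=\big\{D_{m,q_m^*}\le r_m\ \text{ for all }1\le m\le\min\{M,T\}\big\}$$
has probability at least $1-1/T$. Step 2 allows at most $T$ batches, since each $\ell_m\ge1$. So $\mathcal E$ covers every batch that is played. We assume $\mathcal E$ from now on.

**The survivors.** By Step 4, a cube $q\in\mathcal A_m$ survives exactly when
$$D_{m,q}\le r_m+\min_{q'\in\mathcal A_m}D_{m,q'}.$$
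The right side is at least $r_m$, so by induction $q_m^*$ belongs to $\mathcal A_m$ and survives in every batch played. The right side is therefore at most $2r_m$. By (2), each survivor contains a point of gap at most $2r_m$. Since $f$ is $1$-Lipschitz, every cube of $\mathcal A_m'$ lies in $S(3r_m)$, and hence $|\mathcal A_m'|\le\kappa_zr_m^{-d_z}$. Both conclusions also hold for $m=0$.

**The count.** Batch $m$ is played inside the cubes of $\mathcal A_{m-1}'$, so its regret is at most $3r_{m-1}\ell_m$. Whenever Step 1 defines $\ell_m$, (4) gives
$$r_{m-1}\ell_m\le r_{m-1}\cdot\kappa_zr_{m-1}^{-d_z}\Big(\frac{r_{m-1}}{r_m}\Big)^d\cdot\frac{3\log T}{pr_m}=\frac{3\kappa_z\log T}{p}\Big(\frac{r_{m-1}^\eta}{r_m}\Big)^{d+1}.\tag{7}$$
Let $V$ be the sum of the right side over $1\le m\le K$. The batches numbered at most $K$ cost at most $3V$ in total.

Let $J$ be the number of batches played. If $J\ge K$, all other pulls lie in $S(3r_K)$ and cost at most $3r_KT$. If $J<K$, then Step 2 stopped the loop at $m=J+1\le K$, and the other pulls cost at most
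$$3r_JT\le6\sum_{m=1}^{J+1}r_{m-1}\ell_m\le6V.$$
In either case $R(T)\le3r_KT+9V$, which is (5). ∎

*Proof of Theorems 1 and 2.* The space $\mathcal X$ is itself a closed ball containing $x^*$. Take $B=\mathcal X$ and $h=L\Theta$. (If $L\Theta=0$, Theorem 1 is trivial, and we take $h=1$ for Theorem 2.)

Without noise, put $D=f^*-Y_T^{\max}$. By (1) and independence,
$$\mathbb P(D>t)\le\big(1-\kappa_s(t/h)^{d_s}\big)^T\qquad(0<t\le h),$$
while $\mathbb P(D>t)=0$ for $t>h$. The choice $t=h\big((1-\epsilon^{1/T})/\kappa_s\big)^{1/d_s}$ proves the first claim of Theorem 1.

With noise, put $D=f^*+b-Y_T^{\max}$ and use Lemma 1. In both settings there are constants $c,t_0>0$ such that $\mathbb P(D>t)\le e^{-cTt^\gamma}$ for $0<t\le t_0$. Here $\gamma=d_s$ without noise and $\gamma=d_s+1$ with noise. Hence, for every $\delta>0$,
$$\mathbb P\big(D>\delta(\omega_T/T)^{1/\gamma}\big)\le\exp\big(-c\min\{\delta^\gamma\omega_T,\ t_0^\gamma T\}\big)\to0 .$$
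This proves both limits. ∎

## B Additional Note on Zooming Dimension Zero

Lemma 2 also holds when $d_z=0$. For $r_m=2^{-m}$ and $M\ge\log T$, the choice $K=\lceil\log T\rceil$ gives $R(T)=\mathcal O(\log^2T)$. So the rate $\widetilde{\mathcal O}(T^{d_z/(d_z+1)})$ remains valid. However, the bound $\mathcal O(\log T)$ obtained by formally setting $d_z=0$ in Theorem 3 is false.

To see this, take $d=1$, $f(x)=-x$ and uniform noise. Then $d_z=0$, $p=\frac14$ and $n_m\ge2^m\log T$. Let $k=\lfloor\frac12\log T\rfloor$. On $\mathcal E$, inequality (7) gives $\ell_m=\mathcal O(2^m\log T)$. For large $T$, the first $k$ batches therefore pass Step 2 and end before time $T$.

Hence $R(T)\ge G$ on $\mathcal E$, where $G$ is the sum of the gaps of the points drawn in advance for the cubes $q_m^*=[0,2^{-m}]$, $1\le m\le k$. These gaps are independent and lie in $[0,1]$, so $\operatorname{Var}G\le\mathbb EG$. Also $\mathbb EG\ge\frac k2\log T$. By Chebyshev's inequality, $R(T)\ge\frac k4\log T$ with probability tending to one. The regret on this instance is thus of order $\log^2T$.
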